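# Debiasing with an Exponential Clock: A Short Proof of the Bias Bound for Jackknife Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackknife variational inference (JVI), due to Nowozin (2018), estimates a log-evidence from $K$ importance weights. Its main guarantee is that the estimator of order $m$ has bias $O(K^{-(m+1)})$. The known argument expands the logarithm in a series, inserts formulas for the moments of a sample mean, and appeals to the theory of the generalized jackknife. We give a short proof that needs none of these. One auxiliary exponential variable shows that the importance-weighted bound equals $K\int_0^\infty e^{-Ku}g(u)\,\mathrm du$, where $g$ does not depend on $K$, and the theorem follows by integration by parts. The proof uses only $m+2$ moments of the weights and gives the leading constant of the bias.

## 1 Introduction

A *latent variable model* assigns to an observation $x$ the *evidence*

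$$p(x)=\int p(x|z)\,p(z)\,\mathrm dz. \tag{1}$$

In models such as variational autoencoders this integral is estimated by averaging $K$ importance weights. The average is unbiased, but its logarithm is not. Nowozin (2018, Proposition 3) states that a jackknife correction of order $m$ lowers the bias of the logarithm to $O(K^{-(m+1)})$. This is the theorem we prove.

Why is there work to do? The usual approach expands the logarithm of the average around $p(x)$. That series diverges whenever the average exceeds $2p(x)$, so a complete proof must truncate it and control a remainder that is singular at zero. The jackknife then multiplies the remainder by coefficients of size $K^m$. A termwise estimate therefore needs accuracy $O(K^{-(2m+1)})$, which involves the central moments of the average up to order $4m+2$.

We avoid these steps by moving all dependence on $K$ into an exponential density, on which the jackknife acts explicitly. The whole argument consists of Propositions 1–3 and uses only calculus and dominated convergence.

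## 2 The Importance-Weighted Autoencoder (IWAE) Bound

Draw $z_1,z_2,\ldots$ independently from a proposal $q(z|x)$ and set $w_i=p(x|z_i)p(z_i)/q(z_i|x)$. As in Nowozin (2018), the weights are independent copies of a strictly positive random variable $w$ with finite mean $\mu=p(x)$. We write $\mu_i$ for its central moments. The IWAE estimator and bound of Burda et al. (2015) are

$$\hat{\mathcal L}_K:=\log\frac{w_1+\cdots+w_K}{K},\qquad \mathcal L_K:=\mathbb E[\hat{\mathcal L}_K]\in[-\infty,\log\mu]. \tag{2}$$

Throughout we assume that

$$\mathcal L_{K_0}>-\infty\quad\text{for some }K_0\ge1. \tag{3}$$

A finite evidence lower bound (ELBO) is the case $K_0=1$. Nowozin (2018) leaves (3) implicit. It costs no generality, because if it fails then the IWAE bias is infinite for every $K$ and the theorem is false already at $m=0$. Section 6.2 shows that this can happen.

## 3 Analysis of the IWAE Bound

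We describe the weights through the function

$$\Lambda(t):=-\log\mathbb E[e^{-tw}],\qquad t\ge0.$$

It satisfies $\Lambda(0)=0$, $\Lambda'(0)=\mu$ and $\Lambda'>0$, and it tends to infinity because $w>0$. Hence it has an increasing inverse $\psi:[0,\infty)\to[0,\infty)$. Define

$$g(u):=\log\frac{u}{\psi(u)}=-\log\int_0^1\psi'(su)\,\mathrm ds. \tag{4}$$

The second expression also makes sense at $u=0$, where it gives $g(0)=\log\mu$.

If $\mathbb E[w^{m+2}]<\infty$, differentiation under the expectation shows that $\Lambda$ is $C^{m+2}$ on $[0,\infty)$, with one-sided derivatives at zero. So is $\psi$, since $\psi'=1/(\Lambda'\circ\psi)>0$. By (4), $g$ is then $C^{m+1}$ on $[0,\infty)$. We write $a_k:=g^{(k)}(0)$, so that $a_0=\log p(x)$.

**Proposition 1** (Integral form of $\mathcal L_K$). *For every $K\ge K_0$,*

$$\mathcal L_K=K\int_0^\infty e^{-Ku}g(u)\,\mathrm du, \tag{5}$$

*and the integral converges absolutely.*

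*Proof.* Let $\xi$ be a standard exponential variable, independent of the weights. For $t\ge0$,

$$\mathbb P\Big(\frac{\xi}{w_1+\cdots+w_K}>t\Big)=\mathbb E\big[e^{-t(w_1+\cdots+w_K)}\big]=e^{-K\Lambda(t)}=\mathbb P\big(\psi(\xi/K)>t\big).$$

Thus $\xi/(w_1+\cdots+w_K)$ and $\psi(\xi/K)$ have the same distribution. Taking logarithms,

$$\log(\xi/K)-\hat{\mathcal L}_K\ \overset{d}{=}\ \log(\xi/K)-g(\xi/K). \tag{6}$$

The variable $\log\xi$ is integrable. So $\hat{\mathcal L}_K$ is integrable exactly when $g(\xi/K)$ is, and then their means agree, which is (5). By (3) this is the case at $K=K_0$. Absolute convergence of the integral at $K_0$ implies it for all larger $K$. □

In words, a clock running at rate $w_1+\cdots+w_K$ rings at a time whose distribution depends on $K$ only through $\xi/K$. As $K$ grows, $\xi/K$ concentrates at zero, where $g$ equals the log-evidence.

**Proposition 2** (Expansion of $\mathcal L_K$). *Let $m\ge0$ be an integer and let $\mathbb E[w^{m+2}]<\infty$. Then, for $K\ge K_0$,*

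$$K^m\mathcal L_K=\sum_{k=0}^m a_kK^{m-k}+\int_0^1e^{-Ku}g^{(m+1)}(u)\,\mathrm du+O(K^{m+1}e^{-K}). \tag{7}$$

*Proof.* Multiply (5) by $K^m$. The range $u\ge1$ contributes at most

$$K^{m+1}e^{-(K-K_0)}\int_1^\infty e^{-K_0u}|g(u)|\,\mathrm du=O(K^{m+1}e^{-K})$$

in absolute value. On $[0,1]$, apply the integration by parts formula

$$K\int_0^1e^{-Ku}h(u)\,\mathrm du=h(0)-h(1)e^{-K}+\int_0^1e^{-Ku}h'(u)\,\mathrm du$$

to $h=g,g',\ldots,g^{(m)}$ in turn. □

Equation (7) is all that the main theorem needs. The same calculation also gives the IWAE expansions of Nowozin (2018, Propositions 1 and 2).

**Corollary 1** (Bias of $\hat{\mathcal L}_K$). *If $\mathbb E[w^{m+2}]<\infty$, then*

$$\mathcal L_K-\log p(x)=\sum_{k=1}^{m+1}\frac{a_k}{K^k}+o(K^{-(m+1)}). \tag{8}$$

*When $\mathbb E[w^4]<\infty$, the first three coefficients are*

$$a_1=-\frac{\mu_2}{2\mu^2},\qquad a_2=\frac{\mu_3}{3\mu^3}-\frac{3\mu_2^2}{4\mu^4},\qquad a_3=-\frac{\mu_4-3\mu_2^2}{4\mu^4}+\frac{2\mu_2\mu_3}{\mu^5}-\frac{5\mu_2^3}{2\mu^6}. \tag{9}$$

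*Proof.* See Appendix A. □

The last term of $a_3$ is missing from Nowozin (2018, Equation 8). The series there stops at the fifth moment of the sample mean, but the sixth also contributes at order $K^{-3}$. Section 6.1 checks the corrected value.

**Corollary 2** (Variance of $\hat{\mathcal L}_K$). *If $\mathbb E[w^4]<\infty$ and $\hat{\mathcal L}_K$ has finite variance for some $K$, then as $K\to\infty$,*

$$\mathbb V[\hat{\mathcal L}_K]=\frac{\mu_2}{\mu^2}\,\frac1K+\Big(\frac{5\mu_2^2}{2\mu^4}-\frac{\mu_3}{\mu^3}\Big)\frac1{K^2}+O(K^{-3}). \tag{10}$$

*Proof.* See Appendix A. □

## 4 The Jackknife as a Finite Difference

The *generalized jackknife* (Schucany et al., 1971) combines estimates at the sample sizes $K,K-1,\ldots,K-m$. Its coefficients, in the form given by Sharot (1976), are

$$c(K,m,j)=\frac{(-1)^j}{m!}\binom mj(K-j)^m,\qquad 0\le j\le m<K.$$

Let $\nabla f(K):=f(K)-f(K-1)$ be the *backward difference*. By the binomial theorem, every sequence $f$ satisfies

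$$\sum_{j=0}^m c(K,m,j)\,f(K-j)=\frac1{m!}\nabla^m\big[K^mf(K)\big]. \tag{11}$$

We use two properties of $\nabla$. First, it kills constants and sends $K^d$ to $dK^{d-1}$ plus lower powers. Hence $\nabla^m/m!$ sends a polynomial of degree at most $m$ to its coefficient of $K^m$. Second, it acts on exponentials by multiplication:

$$\nabla e^{-Ku}=(1-e^u)\,e^{-Ku}. \tag{12}$$

## 5 Jackknife Variational Inference (JVI)

**Definition 1** (JVI estimator; Nowozin, 2018). *For $0\le m<K$, let*

$$\hat{\mathcal L}_K^{J,m}:=\sum_{j=0}^mc(K,m,j)\,\bar{\mathcal L}_{K-j},$$

*where $\bar{\mathcal L}_{K-j}$ averages the IWAE estimator over the subsets of size $K-j$ of the $K$ samples.*

We write $\mathbb B[\hat{\mathcal L}_K^{J,m}]:=\mathbb E[\hat{\mathcal L}_K^{J,m}]-\log p(x)$ for its bias. The main theorem is the following.

**Proposition 3** (Bias of $\hat{\mathcal L}_K^{J,m}$). *Fix $m\ge0$, and assume (3) and $\mathbb E[w^{m+2}]<\infty$. There is a constant $C$, independent of $K$, such that*

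$$\big|\mathbb B[\hat{\mathcal L}_K^{J,m}]\big|\le C\,K^{-(m+1)}\qquad\text{for all }K\ge K_0+m. \tag{13}$$

*Proof.* Each $\bar{\mathcal L}_{K-j}$ has mean $\mathcal L_{K-j}$. By (11), the mean of the JVI estimator is therefore obtained by applying $\nabla^m/m!$ to (7). The polynomial becomes $a_0=\log p(x)$, the integral is handled by (12), and the error term keeps its order because $\nabla^m$ has constant coefficients. Hence

$$\mathbb B[\hat{\mathcal L}_K^{J,m}]=\frac1{m!}\int_0^1e^{-Ku}(1-e^u)^m\,g^{(m+1)}(u)\,\mathrm du+O(K^{m+1}e^{-K}). \tag{14}$$

On $[0,1]$ we have $|1-e^u|\le2u$, and the continuous function $|g^{(m+1)}|$ is bounded by some $M$. The first term of (14) is thus at most

$$\frac{2^mM}{m!}\int_0^\infty u^me^{-Ku}\,\mathrm du=\frac{2^mM}{K^{m+1}}$$

in absolute value, and the second is exponentially small. □

Under the hypothesis of Nowozin (2018) that all moments are finite, (13) holds for every $m$. With a finite ELBO it covers every $K>m$. The constant depends on $m$, and we make no claim about orders $m$ that grow with $K$.

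Formula (14) also identifies the leading term.

**Corollary 3** (Leading constant). *Under the same assumptions, $K^{m+1}\,\mathbb B[\hat{\mathcal L}_K^{J,m}]\to(-1)^ma_{m+1}$.*

*Proof.* Multiply (14) by $K^{m+1}$ and substitute $u=v/K$. The new integrand is bounded by $M(2v)^me^{-v}$ and converges to $(-v)^me^{-v}a_{m+1}$. Dominated convergence gives the limit. □

## 6 Examples

### 6.1 Exponential Weights

Let $w\sim\mathrm{Gamma}(1,1)$. Then $\Lambda(t)=\log(1+t)$ and $\psi(u)=e^u-1$, so

$$g(u)=\log\frac u{e^u-1}=-\frac u2-\frac{u^2}{24}+\frac{u^4}{2880}+O(u^6).$$

Corollary 1 gives

$$\mathcal L_K=-\frac1{2K}-\frac1{12K^2}+\frac1{120K^4}+o(K^{-4}).$$

This is the classical expansion of the exact value $\Gamma'(K)/\Gamma(K)-\log K$. With $(\mu,\mu_2,\mu_3,\mu_4)=(1,1,2,9)$, formula (9) correctly gives $a_3=0$. Without its last term it would give $5/2$.

### 6.2 Bounded Weights with Infinite Bias

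Let $w=e^{-X}$, where $\mathbb P(X>s)=1/\log s$ for $s\ge e$. Then $0<w<1$, so all moments of $w$ are finite. However, $\hat{\mathcal L}_K\le-\min_{i\le K}X_i$, and

$$\mathbb E\Big[\min_{i\le K}X_i\Big]\ge\int_e^\infty(\log s)^{-K}\,\mathrm ds=\infty.$$

Thus $\mathcal L_K=-\infty$ for every $K$, and (3) cannot be omitted.

## 7 Related Work

The estimator and its bias rate are due to Nowozin (2018). The argument there takes termwise expectations in the logarithmic series, uses the sample-mean moment formulas of Angelova (2012), and concludes with Theorem 4.2 of Schucany et al. (1971). It does not estimate the remainder of the series. Sobolev & Vetrov (2019) adapt that argument to hierarchical bounds.

Rigorous versions of the Taylor approach for $m=0$ were given by Maddison et al. (2017) and Domke & Sheldon (2018, Theorem 3). The latter assume a moment of order greater than two and a finite inverse moment of the sample mean. Their limit is the case $m=0$ of Corollary 3. Daudel et al. (2026, Lemma 2) bound the Taylor remainder of $\log r$ at every order, with a factor $1+1/r$ that again leads to inverse moments. Our proof needs no such bound and no moment inequality for sums.

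The tools we use are classical. Representing the logarithm of a sum through an exponential clock is the *Gumbel trick*; see Maddison (2016) and Balog et al. (2017). That a clock with a random rate has a Laplace transform as its survival function is the basis of frailty models (Marshall & Olkin, 1988). Proposition 2 is the integration by parts form of Watson's lemma (Olver, 1974, Chapter 3). Jiao & Han (2020) express jackknife bias through differences, as in (11), and show in the binomial model that the large coefficients can spoil the rate for functions that are not smooth enough.

Closest to Proposition 1 is the formula

$$\mathbb E\Big[\log\sum_{i=1}^K w_i\Big]=\int_0^\infty\big(e^{-t}-e^{-K\Lambda(t)}\big)\frac{\mathrm dt}t,$$

studied by Merhav & Sason (2020). It is related to (5) by the substitution $u=\Lambda(t)$, which is standard in Laplace's method. Merhav (2026) uses Laplace's method to find the first-order bias of a ratio of sums. Our contribution is to combine (5) with (12), which proves the JVI theorem at all orders at once. We are not aware of an earlier proof along these lines.

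## 8 Conclusion

After multiplication by $K^m$, the IWAE bound is a polynomial in $K$ plus a mixture of exponentials $e^{-Ku}$, up to an exponentially small error. The jackknife extracts the leading coefficient of the polynomial, which is the log-evidence. It multiplies each exponential by $(1-e^u)^m$, and this factor gains $m$ powers of $1/K$.

The variance of JVI for $m\ge1$ depends on the joint distribution of overlapping subsamples, and we have not treated it here.

## References

J. A. Angelova. On moments of sample mean and variance. *International Journal of Pure and Applied Mathematics*, 2012.

M. Balog, N. Tripuraneni, Z. Ghahramani, and A. Weller. Lost relatives of the Gumbel trick. *ICML*, 2017. arXiv:1706.04161.

Y. Burda, R. Grosse, and R. Salakhutdinov. Importance weighted autoencoders. arXiv:1509.00519, 2015.

K. Daudel, M.-N. Tran, and C. Zhang. Control variate design for score-function gradient estimators in importance-weighted variational inference. arXiv:2602.01412, 2026.

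J. Domke and D. Sheldon. Importance weighting and variational inference. *NeurIPS*, 2018. arXiv:1808.09034.

J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory*, 2020. arXiv:1709.06183 (earlier version with T. Weissman).

C. J. Maddison. A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*. MIT Press, 2016.

C. J. Maddison, D. Lawson, G. Tucker, N. Heess, M. Norouzi, A. Mnih, A. Doucet, and Y. W. Teh. Filtering variational objectives. *NeurIPS*, 2017.

A. W. Marshall and I. Olkin. Families of multivariate distributions. *Journal of the American Statistical Association*, 1988.

N. Merhav. Statistics of the compression ratio of a variable-to-variable code: Exact moments and asymptotic behavior. arXiv:2607.14676, 2026.

N. Merhav and I. Sason. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 22(1):51, 2020.

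S. Nowozin. Debiasing evidence approximations: On importance-weighted autoencoders and jackknife variational inference. *ICLR*, 2018.

F. W. J. Olver. *Asymptotics and Special Functions*. Academic Press, 1974.

W. R. Schucany, H. L. Gray, and D. B. Owen. On bias reduction in estimation. *Journal of the American Statistical Association*, 1971.

T. Sharot. The generalized jackknife: Finite samples and subsample sizes. *Journal of the American Statistical Association*, 1976.

A. Sobolev and D. Vetrov. Importance weighted hierarchical variational inference. arXiv:1905.03290, 2019.

## Appendix A: Proofs of the IWAE Corollaries

Neither proof below is used in Proposition 3.

### Bias of $\hat{\mathcal L}_K$

*Proof.* (Of Corollary 1.) By dominated convergence,

$$K\int_0^1e^{-Ku}g^{(m+1)}(u)\,\mathrm du=\int_0^Ke^{-v}g^{(m+1)}(v/K)\,\mathrm dv\to a_{m+1},$$

so (7) implies (8).

Replacing $w$ by $w/\mu$ changes $g$ only by a constant, so we may compute the coefficients with $\mu=1$. Put $\kappa=\mu_4-3\mu_2^2$. The cumulant expansion is

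$$\Lambda(t)=t-\frac{\mu_2}2t^2+\frac{\mu_3}6t^3-\frac\kappa{24}t^4+o(t^4).$$

By (4) we have $g(\Lambda(t))=\log(\Lambda(t)/t)$. Comparing the coefficients of $t$, $t^2$ and $t^3$ gives

$$\begin{aligned}
a_1&=-\frac{\mu_2}2,\\
\frac{a_2}2-\frac{a_1\mu_2}2&=\frac{\mu_3}6-\frac{\mu_2^2}8,\\
\frac{a_3}6-\frac{a_2\mu_2}2+\frac{a_1\mu_3}6&=-\frac\kappa{24}+\frac{\mu_2\mu_3}{12}-\frac{\mu_2^3}{24}.
\end{aligned}$$

Solving in order and replacing $\mu_i$ by $\mu_i/\mu^i$ yields (9). □

### Variance of $\hat{\mathcal L}_K$

*Proof.* (Of Corollary 2.) Choose $K_0$ so that $\hat{\mathcal L}_{K_0}$ is square integrable. Since $\log\xi$ is square integrable, (6) gives $\int_0^\infty e^{-K_0u}g(u)^2\,\mathrm du<\infty$. Hence all terms in (6) are square integrable for $K\ge K_0$. Taking variances, and using independence on the left side, we get

$$\mathbb V[\hat{\mathcal L}_K]=\mathbb V[g(\xi/K)]-2\operatorname{Cov}[\log\xi,\,g(\xi/K)]. \tag{15}$$

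Write $g(u)=a_0+a_1u+a_2u^2/2+R(u)$, where $R(u)=O(u^3)$ on $[0,1]$. Splitting the integral at $u=1$, as in Proposition 2, shows that $\mathbb E[R(\xi/K)^2]=O(K^{-6})$. Moreover,

$$\operatorname{Cov}[\log\xi,\xi^k]=\Gamma'(k+1)-k!\,\Gamma'(1),$$

which equals $1$ for $k=1$ and $3$ for $k=2$. Bounding the terms that contain $R$ by the Cauchy–Schwarz inequality, we obtain from (15)

$$\mathbb V[\hat{\mathcal L}_K]=-\frac{2a_1}K+\frac{a_1^2-3a_2}{K^2}+O(K^{-3}).$$

Substituting (9) gives (10). □
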